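# Beyond the End of the Newton Path: Sliding and Tunnelling in the Adaptive Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive Newton method of Amrein and Wihler is designed to follow the continuous Newton flow. For real equations, a trajectory of this flow often ends in finite time at a fold. We determine what the method does afterwards as its tolerance $\tau$ tends to zero. The iterates slide along the fold, following an explicit vector field. At a sink of this field they wait for an exponentially distributed number of steps of order $\tau^{-2/3}$. They are then ejected along the kernel of the derivative, by a displacement $s$ with density proportional to $|s|^{-3}$. An explicit Markov chain bounds from below the probability of finding each root, and gives its exact limit for generic scalar polynomials with a real root. The results hold in Hilbert spaces, and only the initial guess is random.

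## 1. Introduction

Let $X$ be a real separable Hilbert space, $Y$ a Banach space, and $F:X\to Y$ a $C^\infty$ operator whose zeros are sought. At a *regular* point, where $F'(x)$ is invertible, write $N(x)=-F'(x)^{-1}F(x)$. The solutions of $\dot x=N(x)$ are the *Newton paths*. Amrein and Wihler [3] approximate them by the iteration

$$
x_{n+1}=x_n+t_nN(x_n),\qquad t_n=\min\Big(1,\sqrt{2\tau/\|N(x_n)\|}\Big), \tag{1}
$$

with a fixed tolerance $\tau>0$. We call $\theta_n=t_0+\dots+t_{n-1}$ the *clock* of the iteration.

A Newton path need not reach a root: open sets of paths can end at singular points of $F'$. This happens in the second example of [3]. There the authors note that the discrete sequence may cross the singular set, but that for small $\tau$ it stays close to the continuous path. They suggest that a tolerance which is not too small might therefore enlarge the domain of convergence. This raises a question. What does (1) do for small $\tau$ once the path it follows has ceased to exist?

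The end points are known as impasse points, and the differential equation near them is well understood [14]. Branin's method [4] continues through them by changing the sign of the field. Newton's method near singular *roots* is treated in [10, 15]. Kratzer [12] designs step size controls that converge to the singular set, and observes oscillations around it numerically. For the real Newton map in the plane, including chaotic motion on invariant lines associated with nonreal roots, see [13, 6]. We know of no limit theorem for a damped Newton method beyond the impasse time.

This paper proves three such theorems. The first says that the iterates continue along the singular set, according to a new differential equation. The second gives the law of their escape from a sink of that equation. The third concerns the root that is finally found. In particular, a small tolerance delays the passage to other attractors but does not suppress it. We verify this for the example from [3].

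Two ideas come from other areas. We condition on the past by means of Dolgopyat's standard pairs, as presented in [7]. The limiting Markov chain resembles those found for metastable expanding maps [9] and, more closely, for diffusions with small heavy-tailed noise [11]. Here the heavy tails are produced by the step size rule itself.

## 2. The Adaptive Newton Method at a Fold

We first derive the motion along the singular set, then study the oscillation across it, and finally combine the two.

### 2.1. Continuous vs. Sliding Newton Flow

A point $y$ is a *fold point* if $\ker F'(y)$ is spanned by a unit vector $k$, the range of $F'(y)$ is the kernel of a functional $\ell\in Y^*$, and $\ell F''(y)[k,k]\ne0$. Put

$$
a(y)=\frac{\ell F(y)}{\ell F''(y)[k,k]}.
$$

**Lemma 2.1.** *Near a fold point, the singular points form a smooth hypersurface of fold points, transversal to $k$. In the coordinates $x=y+sk(y)$, with $y$ on this hypersurface,*

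$$
N(x)=-\frac{a(y)}{s}\,k(y)+b(y,s), \tag{2}
$$

*where $b$ is smooth and $F'(y)b(y,0)=-F(y)+a(y)F''(y)[k,k]$.*

*Proof.* Let $y_0$ be the fold point, with data $k_0,\ell_0$, and choose $c\in Y$ with $\ell_0c=1$. For $x$ near $y_0$ the operator $(v,\lambda)\mapsto(F'(x)v+\lambda c,\langle k_0,v\rangle)$ is invertible. Let $(v_1,\lambda_1)$ and $(v_2,\lambda_2)$ be the preimages of $(0,1)$ and $(-F(x),0)$. Then $F'(x)$ is singular exactly when $\lambda_1=0$, in which case $v_1$ spans its kernel. Otherwise $N=v_2-\lambda_2v_1/\lambda_1$.

Differentiating $F'v_1+\lambda_1c=0$ gives $\lambda_1'(y_0)k_0=-\ell_0F''(y_0)[k_0,k_0]\neq0$. This proves the first claim. It also shows that $\lambda_1/s$ is smooth and nonzero, so (2) holds with some smooth coefficient $\alpha(y)$ in place of $a(y)$. Letting $s\to0$ in $F'N=-F$ yields $-\alpha F''[k,k]+F'b=-F$. Applying $\ell$ gives $\alpha=a$. ∎

Let $S$ be the set of fold points with $a>0$. By (2), Newton paths run into $S$ from both sides in finite time. Define the *sliding field* $V$ by

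$$
V(y)\in T_yS,\qquad F'(y)V(y)=-F(y)+a(y)F''(y)[k,k]. \tag{3}
$$

Thus $V(y)$ is the projection of $b(y,0)$ to $T_yS$ along $k$.

Suppose that the Newton path from $x$ ends at time $\vartheta(x)$ at a point $\pi(x)\in S$. We continue it from there by the flow of $V$, and call the result the *extended path* $\bar x(t)$. A *trap* is a zero $z\in S$ of $V$ such that the spectrum of $V'(z)$ lies in the open left half-plane. Its attractor $\mathcal A(z)$ is the set of regular points whose extended path tends to $z$. For a regular root $\xi$, the attractor $\mathcal A(\xi)$ consists as usual of the points whose Newton path tends to $\xi$.

Call a stretch $x_m,\dots,x_n$ of iterates *$\epsilon$-close* if its points lie within $\epsilon$ of $S$ and its steps have length at most $\epsilon$.

**Lemma 2.2.** *Let $x_m,\dots,x_n$ be $\epsilon$-close, with $\epsilon$ sufficiently small.*

*(i) If $\bar y:[0,\Theta]\to S$ is a trajectory of $V$, $\|x_m-\bar y(0)\|\le\epsilon$ and $\theta_n-\theta_m\le\Theta$, then $\|x_n-\bar y(\theta_n-\theta_m)\|\le C\epsilon$.*

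*(ii) If $z$ is a trap and $\|x_m-z\|\le c$, then $\|x_n-z\|\le C\big(e^{-c(\theta_n-\theta_m)}\|x_m-z\|+\epsilon\big)$.*

*The positive constants depend only on $F$ and on $\bar y$ or $z$.*

*Proof.* Let $P(y+sk(y))=y$. If $x_i=y+sk(y)$, then (2) gives $t_i=O(\epsilon)$ and

$$
x_{i+1}=\big[y+(s-t_ia(y)/s)k(y)\big]+t_ib(y,s).
$$

The point in brackets is within $O(\epsilon)$ of $y$, and $P$ maps it to $y$. Hence

$$
P(x_{i+1})=P(x_i)+t_i\big(V(P(x_i))+O(\epsilon)\big).
$$

The discrete Gronwall lemma gives (i). For (ii), use a chart of $S$ centred at $z$ and an equivalent inner product in which $V'(z)$ is strictly dissipative. The coordinates $y_i$ of $P(x_i)$ then satisfy $|y_{i+1}|\le(1-ct_i)|y_i|+Ct_i\epsilon$, and (ii) follows by induction. ∎

### 2.2. A Return Map

An iterate very close to $S$ makes a very long step, so we must find out how long the orbit remains $\epsilon$-close. Let $\mathcal U$ consist of $S$ and all points whose Newton path ends on $S$. On $\mathcal U\setminus S$ put

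$$
W=\frac{N}{\|N\|^{1/2}},\qquad \sigma(x)=\Big(\frac32\int_0^{\vartheta(x)}\|N(\bar x(t))\|^{1/2}\,dt\Big)^{2/3}. \tag{4}
$$

Thus $\frac23\sigma^{3/2}$ is the time that the flow of $W$ needs to reach $S$. On $S$ we set $\pi=\mathrm{id}$ and $\sigma=0$.

**Lemma 2.3.** *The set $\mathcal U$ is open. If $\sigma$ is given the sign of $s$ near $S$, then $(\pi,\sigma)$ is a smooth coordinate system near each point of $\mathcal U$. Its inverse $\Psi$ satisfies*

$$
W\circ\Psi=-\operatorname{sgn}(\sigma)|\sigma|^{-1/2}\partial_\sigma\Psi,\qquad \partial_\sigma\Psi(y,0)=a(y)^{1/3}k(y).
$$

*Proof.* The field $-sN$ is smooth and equals $ak$ on $S$. Its flow from $S$ defines local coordinates $(y,u)$, in which

$$
W=-\operatorname{sgn}(u)|u|^{-1/2}m(y,u)^{-1}\partial_u,
$$

with $m$ smooth, positive, and $m(y,0)=a(y)$. Therefore

$$
\sigma=u\Big(\frac32\int_0^1v^{1/2}m(y,vu)\,dv\Big)^{2/3}.
$$

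This is smooth, with $\partial_u\sigma(y,0)=a(y)^{2/3}$, and the claims follow near $S$. The flow of $W$ preserves $\pi$ and shifts $|\sigma|^{3/2}$ by a constant, so it transports them to the rest of $\mathcal U$. ∎

In particular, $\vartheta=\int_0^\sigma u\|\partial_\sigma\Psi(\pi,u)\|^{-1}du$ is continuous, and the attractors of traps are open.

Fix a compact set $K\subset\mathcal U$. Let $U$ be a neighbourhood of $K$ covered by finitely many charts in which all derivatives used below are bounded. Constants may depend on $K$, and $\tau$ is always small. Put

$$
\eta=(2\tau)^{1/3},\qquad L=\log(1/\eta).
$$

Write $x\in U\setminus S$ as $\Psi(y,\eta w)$, choosing the sign so that the *height* $w$ is positive. One step of (1) is

$$
T(x)=x-\delta\,\partial_\sigma\Psi(y,\eta w),\qquad \delta=\eta w^{-1/2},\qquad t=\frac{\eta^2w^{1/2}}{\|\partial_\sigma\Psi(y,\eta w)\|}. \tag{5}
$$

If $\delta$ is at most a small constant $\Delta_0$, Taylor's formula gives $T(x)=\Psi(\tilde y,\eta\tilde w)$, where

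$$
\tilde y=y+\frac{\eta^2}{w}E_1(y,\eta w,\delta),\qquad \tilde w=B(w)+\frac{\eta}{w}E_2(y,\eta w,\delta),\qquad B(w)=w-w^{-1/2}. \tag{6}
$$

The functions $E_i$ are bounded in $C^2$, and $\tilde w<0$ means that the step crosses $S$. The map $B$ does not depend on $F$. It is a relative of Boole's map $w-1/w$, studied in [2].

A *standard pair* consists of a $C^2$ curve $\gamma$ in $\mathcal U\setminus S$, parametrized by height on an interval $I$, and a probability density $\rho$ on $I$, such that $g=\pi\circ\gamma$ and $\rho$ satisfy

$$
\|g'\|\le\eta^{1/2},\qquad\|g''\|\le1,\qquad|(\log\rho)'|\le9. \tag{7}
$$

**Lemma 2.4.** *Let $\Delta_0$ be small, and consider a standard pair in $U$ on which $\delta\le\Delta_0$. The map $f:w\mapsto\tilde w$ satisfies $f'\ge1+\frac13w^{-3/2}$. If the pair is conditioned on an interval where $f\neq0$, its image under $T$ is a standard pair.*

*Proof.* Let $e_i(w)=w^{-1}E_i(g(w),\eta w,\eta w^{-1/2})$ and $A=w^{-3/2}$. The chain rule gives $\|e_i^{(j)}\|\le Cw^{-1}(1+w^{-1})^j$ for $j=1,2$. Since $\eta w$ is bounded,

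$$
\eta w^{-1}(1+w^{-1})=A(\eta w^{1/2}+\delta)\le CA(\eta^{1/2}+\Delta_0).
$$

We may therefore assume that $\eta\|e_i'\|\le A/6$ and $\eta\|e_i''\|\le A(1+A)/6$. Moreover, $B'=1+A/2$ and $|B''|\le\frac34A(1+A)$. Hence $f=B+\eta e_2$ satisfies

$$
D:=f'-1\ge A/3,\qquad |f''|\le A(1+A)\le9Df'.
$$

For the image pair $(\tilde g,\tilde\rho)$ we obtain

$$
\|\tilde g'\|\le\frac{\eta^{1/2}+\eta D}{1+D}\le\eta^{1/2},\qquad |(\log\tilde\rho)'|\le\frac{9+|f''|/f'}{f'}\le9,
$$

$$
\|\tilde g''\|\le\frac{1+\eta^2\|e_1''\|+\eta^{1/2}|f''|}{f'^2}\le\frac{1+Df'}{f'^2}\le1.\qquad∎
$$

Call $x$ a *crossing point* if $w\le\frac12$ or $\tilde w<0$. The part of an orbit up to its first crossing point is a *descent*. In each step of a descent, (5) and (6) give

$$
w-\tilde w\ge\tfrac12w^{-1/2},\qquad 2a(y)^{1/3}t=\eta^2(w^2-\tilde w^2)+O(\eta^2w^{-1}+\eta^3w^{3/2}).
$$

The first inequality implies $w^{3/2}-\tilde w^{3/2}\ge\frac12$ and $w^{-1}\le4(w^{1/2}-\tilde w^{1/2})$. So a descent from height $w_0$ has at most $2w_0^{3/2}$ steps, changes $y$ by $O(\eta^2w_0^{1/2})$, and satisfies

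$$
2\sum a(y)^{1/3}t=\eta^2w_0^2+O\big(\eta^2(1+w_0^{1/2})+\eta^3w_0^3\big). \tag{8}
$$

A *gate* is a standard pair with $I=(0,w_*)$ and $f(w_*)=0$. Then $w_*=1+O(\eta)$, $C^{-1}\le\rho\le C$, and the curve has diameter $O(\eta^{1/2})$.

Take a standard pair whose descents stay in $U$, and cut its interval into *pieces* according to the number of steps in the descent. We claim:

(∗) *The pieces are intervals of length at most 2. Each of them, except possibly the first and the last, is carried by its descent onto a gate. If $I$ begins at $0$, only the last piece can be exceptional.*

Indeed, since $f$ is increasing, the crossing points of a standard pair form an initial interval. By Lemma 2.4 the remainder is mapped to a standard pair. If both parts are nonempty, the interval of the new pair begins at $0$. The claim follows by induction, and the bound on the lengths follows from $f'>1$.

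A *round* consists of the step from a crossing point, called the *jump*, and the subsequent descent. Suppose that the jump starts at height $w$ and has $\delta\le\Delta_0$. Then $\delta\ge\eta/2$, and the descent starts at a height $w_0$ with $\eta w_0=\delta+O(\eta+\delta^2)$. The round is therefore $C\delta$-close. By (8), its number of steps $R$ and its weighted duration $\Lambda=\sum a(y)^{1/3}t$ satisfy

$$
R\le Cw^{-3/4},\qquad \Lambda=\tfrac12\delta^2+O(\eta\delta+\delta^3). \tag{9}
$$

Decreasing $\Delta_0$ if necessary, choose a neighbourhood $U_0$ of $K\cap S$ from which all such rounds stay in $U$.

Fix $\Delta\in(0,\Delta_0]$. On a gate in $U_0$, the part with $\delta\le\Delta$ is mapped to a standard pair whose interval begins at $0$. Cut this pair as in (∗). Since $f'\ge\frac13w^{-3/2}$, the value of $\delta$ varies by at most $3\eta$ over each piece. Call a jump *long* if $\delta>\Delta$ or if it lands in the last piece. The long jumps are thus those for which $\delta$ exceeds a threshold in $[\Delta-3\eta,\Delta]$. Apart from a null set, every other jump leads to a new gate.

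Starting from a gate $\Gamma_0\subset U_0$, we obtain random gates $\Gamma_j$ with densities $\rho_j$. Let $\mathcal F_j$ be generated by the pieces selected in the rounds $0,\dots,j-1$. Given $\mathcal F_j$, the starting point of round $j$ is distributed according to $\Gamma_j$. Let $\nu$ be the first $j$ such that jump $j-1$ was long or $\Gamma_j\not\subset U_0$. For $j<\nu$ and $u$ bounded away from zero,

$$
\mathbb P(\delta_j>u\mid\mathcal F_j)=\int_0^{\eta^2/u^2}\rho_j\,dw=\frac{\eta^2}{u^2}\big(\rho_j(0)+o(1)\big). \tag{10}
$$

If jump $j$ is long, we set $R_j=\Lambda_j=0$ and $\rho_{j+1}=0$.

The limit of one round is the first return map $G$ of $|B|$ to $(0,1)$, with return time $R_G(w)\le Cw^{-3/4}$. The map $G$ has countably many monotone branches, each onto $(0,1)$, and $|G'|\ge\frac32$. The density estimate of Lemma 2.4, applied to $B$, shows that $|G''|/G'^2\le9$. It also shows that the transfer operator $\mathcal L$ of $G$ preserves the densities with $9$-Lipschitz logarithm.

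A uniformly expanding interval map with full branches and bounded $|G''|/G'^2$ has a unique invariant probability density $h$, and $\mathcal L^n\rho\to h\int\rho$ in $L^1$ for all $\rho\in L^1$; see [1, Chapter 4]. In our case $\log h$ is therefore $9$-Lipschitz. We define the absolute constants

$$
\bar R=\int_0^1R_G\,h\,dw,\qquad \kappa=h(0)/\bar R\in(0,\infty).
$$

Below, $o_P$ and $O_P$ denote orders in probability as $\tau\to0$.

**Lemma 2.5.** *Let $\Delta$ be fixed and $J=J(\tau)\ge\eta^{-2}/L$. Uniformly in $j\le\min(J,\nu)$ and in $\Gamma_0$:*

*(a) $\sum_{i<j,\ i\text{ even}}\rho_i(0)=\frac12h(0)j+o_P(J)$, and likewise for odd $i$;*

*(b) $\sum_{i<j}R_i=\bar Rj+o_P(J)$;*

*(c) $\sum_{i<j}\Lambda_i=\eta^2L\big(h(0)j+o_P(J)\big)$.*

*Proof.* Regard each $\rho_i$ as a function on $[0,1]$, by restriction or constant extension. This changes it by $O(\eta)$ in $L^1$. By (6), for almost every fixed $w$, a round from height $w$ has $R_G(w)$ steps and ends at height $G(w)+o(1)$, uniformly over all gates. Dominated convergence and (9) give, for $i<\nu$,

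$$
\mathbb E[\rho_{i+1}\mid\mathcal F_i]=\mathcal L\rho_i+o(1),\qquad \mathbb E[R_i\mid\mathcal F_i]=\int_0^1R_G\,\rho_i\,dw+o(1). \tag{11}
$$

The first relation holds initially against continuous test functions. It then holds in the supremum norm, because both densities are uniformly Lipschitz.

Let $\rho^{\rm e}$ and $\rho^{\rm o}$ be the sums of $\rho_i/J$ over the even and the odd $i<j$. By (11) and Doob's inequality for $L^2(0,1)$-valued martingales with bounded increments,

$$
\|\mathcal L\rho^{\rm e}-\rho^{\rm o}\|_{L^1}+\|\mathcal L\rho^{\rm o}-\rho^{\rm e}\|_{L^1}=o_P(1),
$$

uniformly in $j$. The pair $(\rho^{\rm e},\rho^{\rm o})$ lies in a fixed compact subset of $C[0,1]^2$. On this set the left-hand side is continuous and vanishes only at multiples of $(h,h)$. Comparing integrals, both functions equal $jh/(2J)+o_P(1)$ in the supremum norm. This proves (a).

By (9), the conditional moments of order $5/4$ of $R_i$ are bounded. The martingale with increments $R_i-\mathbb E[R_i\mid\mathcal F_i]$ is therefore $O_P(J^{4/5})$. Together with (11) and the previous paragraph, this gives (b).

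For (c), let $d_i$ be the infimum of $\delta_i$ on the selected piece, with $d_i=0$ for a long jump. It is $\mathcal F_{i+1}$-measurable, and $\Lambda_i=\frac12d_i^2+O(\eta d_i+d_i^3)$. Integrating powers of $\eta w^{-1/2}$ against $\rho_i$ gives

$$
\mathbb E[d_i^2\mid\mathcal F_i]=2\eta^2L\rho_i(0)+O(\eta^2),\qquad \mathbb E[\eta d_i+d_i^3+d_i^4\mid\mathcal F_i]=O(\eta^2).
$$

By the inequalities of Markov and Doob,

$$
\sum_{i<j}\Lambda_i=\eta^2L\sum_{i<j}\rho_i(0)+O_P(\eta^2J+\eta J^{1/2}).
$$

The error is $o_P(\eta^2LJ)$, so (c) follows from (a). ∎

### 2.3. Three Limit Results

We assume that the initial guess $x_0$ is random, with a law $\mu$ that does not depend on $\tau$ and has the following property.

**(A)** For a dense set of $v\in X$, the translate of $\mu$ by $\lambda v$ tends to $\mu$ in total variation as $\lambda\to0$.

Every law with a Lebesgue density on $\mathbb R^m$ satisfies (A). So does every law with a density with respect to a nondegenerate Gaussian measure on $X$.

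**Theorem 2.6 (sliding).** *Suppose that almost surely $x_0\in\mathcal U\setminus S$, $\vartheta(x_0)<\Theta$, and the extended path $\bar x$ of $x_0$ exists on $[0,\Theta]$. Let $n_\Theta$ be the first index with $\theta_n>\Theta$. As $\tau\to0$, this index exists with probability tending to one, and in probability*

$$
\max_{n<n_\Theta}\|x_n-\bar x(\theta_n)\|\to0,\qquad \frac\kappa3(2\tau)^{2/3}\log(1/\tau)\,n_\Theta\to\int_{\vartheta(x_0)}^\Theta a(\bar x(t))^{1/3}\,dt.
$$

**Theorem 2.7 (tunnelling).** *Let $z$ be a trap, $a=a(z)$, and let $r>0$ be sufficiently small, depending only on $F$ and $z$. Suppose that $x_0\in\mathcal A(z)$ almost surely. Let $n_*$ be the first index with $\|x_{n+1}-x_n\|>r$. As $\tau\to0$, this index exists with probability tending to one, and*

$$
\Big(\frac{\kappa(2a\tau)^{2/3}}{r^2}\,n_*,\ \ \frac{3a\,\theta_{n_*}}{r^2\log(1/\tau)},\ \ x_{n_*},\ \ x_{n_*+1}\Big)\longrightarrow\big(\mathcal E,\ \mathcal E,\ z,\ z+\zeta k(z)\big)
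$$

*in law. Here $\mathcal E$ is exponential with mean one, and $\zeta$ is independent of $\mathcal E$ with density $r^2|s|^{-3}$ on $\{|s|>r\}$.*

To describe what follows the ejection, let $z$ be a trap and $p=z+sk(z)$. Define the *destination* $\operatorname{dest}(z,s)$ to be

- the regular root $\xi$, if $p\in\mathcal A(\xi)$;
- the trap $z'$, if $p\in\mathcal A(z')$ and $\sigma'(p)k(z)\ne0$;
- an additional state $\dagger$ in all other cases.

For small $s\neq0$ the destination is $z$, by Lemma 2.3. Hence the weights

$$
q(z,z')=\int_{\{s:\ \operatorname{dest}(z,s)=z'\}}\frac{ds}{|s|^3},\qquad z'\neq z, \tag{12}
$$

have a finite sum $q(z)$. Consider the Markov chain that moves from $z$ to $z'$ with probability $q(z,z')/q(z)$. Roots, $\dagger$, and traps with $q(z)=0$ are absorbing. Let $H(z,\xi)$ be the probability that the chain started at $z$ is absorbed at the root $\xi$.

**Theorem 2.8 (choice of the root).** *Let $z$ be a trap and $x_0\in\mathcal A(z)$ almost surely. For every regular root $\xi$,*

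$$
\liminf_{\tau\to0}\mathbb P(x_n\to\xi)\ge H(z,\xi).
$$

*If $\sum_\xi H(z,\xi)=1$, then each of these probabilities converges to $H(z,\xi)$.*

**Remark 2.9.** There are three time scales. Reaching $S$ takes $O(\tau^{-1/2})$ steps, sliding takes of order $\tau^{-2/3}/\log(1/\tau)$ steps, and tunnelling takes of order $\tau^{-2/3}$ steps. The last two differ only by a logarithm, so their separation may be hard to see at practical tolerances.

**Remark 2.10.** Theorem 2.6 is false for constant damping. For $F(x)=x^2+1$ and $t\in(0,1]$, the map $x\mapsto x+tN(x)$ preserves the upper half-plane and fixes $i$. It therefore preserves the standard Cauchy law, however small $t$ is. Under (1), in contrast, the iterates concentrate at $0$.

All three proofs use the following initial conditions. A *seed* at $p\in\mathcal U\setminus S$ is a family of $C^2$ arcs $c:[0,\eta^{1/2}]\to X$ carrying probability densities, defined along a sequence $\tau\to0$. We require that $c(0)\to p$, that $c'(0)\to v$ with $\sigma'(p)v\ne0$, and that $c''$ and the logarithmic derivatives of the densities remain bounded.

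It suffices to prove the theorems for seeds. Indeed, each assertion amounts to inequalities $\liminf\int\Xi_\tau\,d\mu\ge0$ for uniformly bounded functions $\Xi_\tau$ on an open set $O\subset\mathcal U\setminus S$ of full measure. Choose a dense sequence of directions $v_i$ as in (A). Since $\sigma'\ne0$, there is a continuous partition of unity $(\chi_i)$ on $O$ with $\sigma'(p)v_i\ne0$ whenever $\chi_i(p)>0$. By (A),

$$
\int\chi_i\Xi_\tau\,d\mu=\int\!\!\int_0^1(\chi_i\Xi_\tau)(p+\omega\eta^{1/2}v_i)\,d\omega\,d\mu(p)+o(1).
$$

Where $\chi_i(p)>0$, the inner integral is taken over a seed at $p$. At the other points of $O$ it tends to zero. Fatou's lemma and summation over $i$ complete the reduction.

*Proof of Theorem 2.6.* Consider a seed at $p$. By continuous dependence we may take $\bar x$ to be the extended path of $p$. Choose $\Theta'>\Theta$ in its interval of existence, and let $K=\bar x([0,\Theta'])$.

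When parametrized by height, the seed has $g'=O(\eta)$, $g''=O(\eta^2)$, $(\log\rho)'=O(\eta)$ and $\rho=O(\eta^{1/2})$. It is therefore a standard pair. By (∗), its descent ends on a gate $\Gamma_0$ with probability $1-O(\eta^{1/2})$, after $O(\eta^{-3/2})$ steps.

While $\sigma\ge\epsilon$, this descent is Euler's method with step $\eta^{3/2}$ for the smooth system $(\dot x,\dot\theta)=(W,1/\|W\|)$. By (8), the rest of the descent takes clock time $O(\epsilon^2)$, and it stays within $O(\epsilon)$ of $\pi(p)$. So the descent follows $\bar x$ with error $o(1)$, and ends at clock time $\vartheta(p)+o(1)$.

Fix a small $\Delta$, and let $J=M\eta^{-2}/L$ with $M$ large. By (10), the probability of a long jump in the first $\min(J,\nu)$ rounds is $O(1/L)$. Outside this event these rounds are $C\Delta$-close. Lemma 2.2(i) then gives

$$
\|x_n-\bar x(\theta_n)\|\le C\Delta \tag{13}
$$

during them, as long as $\theta_n\le\Theta'$. The constant is independent of $\Delta$.

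The clock passes $\Theta$ during these rounds with probability tending to one. If $\nu\le J$, this holds because (13) prevents an earlier exit from $U_0$. If $\nu>J$, it follows from Lemma 2.5(c) for large $M$. Since $\Delta$ is arbitrary, the first limit is proved.

Finally, apply Lemma 2.5(b) and (c) at the beginning and at the end of the round in which the clock passes $\Theta$. With (13), this gives

$$
\kappa\eta^2L\,n_\Theta=\int_{\vartheta(p)}^\Theta a(\bar x(t))^{1/3}\,dt+O(\Delta)+o_P(1).
$$

The second limit follows, because $L\sim\frac13\log(1/\tau)$. ∎

*Proof of Theorem 2.7.* Consider a seed at a point of $\mathcal A(z)$, and stop the preceding construction at the first gate contained in the ball of radius $r$ about $z$. With probability tending to one, this takes $O(\eta^{-2}/L)$ steps and bounded clock time, and all steps so far are shorter than $r$. We may therefore start afresh from such a gate, now with $K=\{z\}$ and $\Delta=ra^{-1/3}$.

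By Lemma 2.2(ii), the orbit stays within $Cr$ of $z$ until its first long jump. For small $r$, the stopping time $\nu$ is thus caused by that jump, which has index $\nu-1$.

Let $J=M\eta^{-2}$ with $M>0$ fixed. The gates lie alternately on the two sides of $S$. Sum (10) over the rounds starting on one side, take expectations, and use Lemma 2.5(a). For each side and each $u\ge\Delta$ we obtain

$$
\mathbb P\big(\nu\le J,\ \delta_{\nu-1}>u,\ \Gamma_{\nu-1}\text{ lies on this side}\big)=\frac{h(0)}{2u^2}\,\mathbb E\min(M,\eta^2\nu)+o(1). \tag{14}
$$

The same computation for all long jumps gives

$$
\mathbb P(\eta^2\nu\le M)=\frac{h(0)}{\Delta^2}\int_0^M\mathbb P(\eta^2\nu>m)\,dm+o(1).
$$

Every subsequential limit of the distribution functions of $\eta^2\nu$ solves this linear integral equation. Hence $h(0)\Delta^{-2}\eta^2\nu\to\mathcal E$ in law. By (14), the time, side and size of the long jump are asymptotically independent. The two sides are equally likely, and $\mathbb P(\delta_{\nu-1}>u)\to\Delta^2/u^2$.

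It remains to locate the jump. Fix $\epsilon<\Delta/2$, and mark round $0$ and all rounds with $\delta>\epsilon$. By (10), there are $O_P(1)$ marked rounds among the first $\min(J,\nu)$. For fixed $\epsilon$ and $M$, the probability that two of them are less than $\beta J$ rounds apart is $O(\beta)$. By Lemma 2.5(c), any $\beta J$ consecutive rounds advance the clock by at least $c\beta L$, with probability tending to one.

Apply Lemma 2.2(ii) between marked rounds, and let first $\tau\to0$ and then $\beta\to0$. With probability tending to one, every marked round after round $0$ starts within $C\epsilon$ of $z$. Moreover, the clock time spent farther than $C\epsilon$ from $z$ is $O_P(1)$.

Since $\epsilon$ and $M$ are arbitrary, all jumps with $\delta>\Delta/2$, up to and including the long one, start at $z+o_P(1)$. By (5) they have the form $\pm\delta\,(a^{1/3}k(z)+o_P(1))$. All other steps are shorter than $r$. By (10), the probability that one of the first $\min(J,\nu)$ jumps has $|\delta-\Delta|<\beta$ is $O(\beta)+o(1)$. Consequently step $n_*$ is the first long jump with probability tending to one. This gives the limits of $x_{n_*}$ and $x_{n_*+1}$.

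Lemma 2.5 and the bound on the time spent away from $z$ yield

$$
n_*=\bar R\nu+o_P(\eta^{-2}),\qquad a^{1/3}\theta_{n_*}=h(0)\eta^2L\nu+o_P(L).
$$

Substituting $\Delta=ra^{-1/3}$ gives the first two components. ∎

*Proof of Theorem 2.8.* Fix $\xi$. If $p\in\mathcal A(\xi)$, then for small $\tau$ all orbits starting near $p$ converge to $\xi$. Indeed, convergence of Euler's method brings them into a small ball about $\xi$. There $N(x)=-(x-\xi)+O(\|x-\xi\|^2)$, so $\|x_{n+1}-\xi\|\le(1-t_n/2)\|x_n-\xi\|$, with $t_n$ bounded below for fixed $\tau$.

For each trap $z$, let $\underline H(z)$ be the infimum of $\liminf\mathbb P(x_n\to\xi)$ over all seeds at points of $\mathcal A(z)$. Put $\underline H(\xi)=1$, and $\underline H=0$ at the other roots and at $\dagger$.

Fix $z$ and such a seed. Choose $r$ as in Theorem 2.7, and so small that $\operatorname{dest}(z,s)=z$ for $0<|s|\le r$. Condition on the gate from which the long jump is made. By (5), the landing point is

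$$
c(\delta)=\Psi(g(w),\eta w)-\delta\,\partial_\sigma\Psi(g(w),\eta w),\qquad w=\eta^2/\delta^2,
$$

and $\delta$ has a density proportional to $\delta^{-3}\rho(\eta^2/\delta^2)$. On compact subsets of $(\Delta,\infty)$, this density has bounded logarithmic derivative, and (7) gives $c'=-\partial_\sigma\Psi+O(\eta^2)$ and $c''=O(\eta^2)$.

Cut the range of $\delta$ into intervals of length $\eta^{1/2}$, and condition also on the interval. Suppose that, along a sequence $\tau\to0$, the gates tend to $z$ and the selected arcs tend to $z+sk(z)$ with $|s|>r$. If $\operatorname{dest}(z,s)$ is a trap, these arcs form a seed at a point of its attractor. If it is $\xi$, the first paragraph applies. In all cases, the lower limit of the conditional probability of convergence to $\xi$ is at least $\underline H(\operatorname{dest}(z,s))$.

Theorem 2.7, Skorokhod's representation theorem and Fatou's lemma now give

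$$
\underline H(z)\ge r^2\int_{|s|>r}\underline H(\operatorname{dest}(z,s))\,\frac{ds}{|s|^3}.
$$

Subtracting the contribution of the destination $z$, we obtain

$$
q(z)\underline H(z)\ge\sum_{z'\neq z}q(z,z')\underline H(z').
$$

Thus $\underline H$ is nonnegative and superharmonic for the chain, with $\underline H(\xi)=1$. It therefore dominates the absorption probability $H(\cdot,\xi)$. The last assertion follows because the events $\{x_n\to\xi\}$ are disjoint. ∎

## 3. Applications

We apply the results to algebraic equations and to a boundary value problem.

### 3.1. Algebraic Equations

**Example 3.1.** Let $F$ be a real polynomial in one variable with at least one real root. Assume that the real zeros of $F$ and of $F'$ are simple. The local maxima of $|F|$ cut $\mathbb R$ into open intervals $I_z$, each containing exactly one local minimum $z$ of $|F|$. This minimum is a root or a trap, and it attracts all other points of $I_z$. The condition $\sigma'(p)k\ne0$ is automatic, so (12) becomes

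$$
q(z,z')=\int_{I_{z'}}\frac{dx}{|x-z|^3}>0,\qquad q(z,\dagger)=0.
$$

The chain is finite and reaches a root almost surely. Hence, *for every initial density, the probability that (1) finds a root tends to one as $\tau\to0$*. Starting in the interval of a trap, the limiting probability of each root is a rational function of the real critical points.

For instance, $F(x)=3x^4-4x^3-12x^2-1$ has critical points $-1,0,2$ and two real roots. Every Newton path starting in $(-1,2)$ ends at the trap $0$. The two weights are $\frac12$ and $\frac18$. For any initial density on $(-1,2)$, the method therefore finds the negative root with limiting probability $\frac45$, and the positive root with limiting probability $\frac15$.

**Example 3.2.** Consider on $\mathbb R^2$ the benchmark from [8] used in [3],

$$
F(x,y)=\big(e^{x^2+y^2}-3,\ \ x+y-\sin(3(x+y))\big).
$$

Put $u=(x+y)/\sqrt2$, $v=(x-y)/\sqrt2$ and $Q=u^2+v^2$. Then $F=(e^Q-3,\varphi(u))$ with $\varphi(u)=\sqrt2u-\sin(3\sqrt2u)$. The function $\varphi$ has a local minimum at

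$$
u_*=\frac{2\pi+\arccos(1/3)}{3\sqrt2}\approx1.771,\qquad\text{with}\quad \beta:=\frac{\varphi(u_*)}{\varphi''(u_*)}\approx0.092.
$$

On the half-lines $\{u=u_*,\ v\neq0\}$ we have $k=(v,-u_*)/\sqrt Q$ and $F''[k,k]=(2e^Q,\varphi''(u_*)v^2/Q)$. Hence $a=\beta Q/v^2>0$, and (3) becomes

$$
\frac{d}{dt}v^2=2\beta\Big(1+\frac{u_*^2}{v^2}\Big)-1+3e^{-u_*^2-v^2}.
$$

As a function of $v^2$, the right-hand side has negative derivative and decreases from $+\infty$ to $2\beta-1<0$. Each half-line thus contains exactly one trap, which attracts all of it. The traps are at $(x,y)\approx(1.871,0.634)$ and $(0.634,1.871)$.

Let $\mathcal T$ be the corner $\{u>u_*,\ v>0\}$ of the square $[-1.5,1.5]^2$. On $(u_*,3/\sqrt2]$ we have $\varphi>1.56$ and

$$
0<\varphi'\le\min\big(4\sqrt2,\ 18(u-u_*)\big)<2u\varphi.
$$

Along a Newton path from $\mathcal T$, both $u$ and $Q$ decrease, while $\frac{d}{dt}v^2=2u\varphi/\varphi'-1+3e^{-Q}>0$. The path therefore ends on the half-line with $v>0$. So $\mathcal T$ lies in the attractor of the trap $z=(u_*,v_*)$ on that half-line.

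The function $\varphi$ has three zeros $u_i$, all simple and with $u_i^2\le\frac12<\log3$. The kernel line $uu_*+vv_*=u_*^2+v_*^2$ meets each line $u=u_i$ at a point with $v>0$ and $Q>\log3$. The Newton path from this point keeps $u=u_i$ and converges to the root $\xi_i=(u_i,\sqrt{\log3-u_i^2})$. Attractors are open, so $H(z,\xi_i)>0$.

Thus no Newton path from $\mathcal T$ reaches a root. Nevertheless, for any initial density on $\mathcal T$, the iteration (1) finds each of these three roots with a probability that stays bounded away from zero as $\tau\to0$.

### 3.2. An ODE Boundary Value Example

**Example 3.3.** Consider the Bratu operator $F(u)=u''+\lambda e^u$ from $H_0^1(0,1)$ to $H^{-1}(0,1)$. At the turning point $(u_*,\lambda_*)$ of its solution branch, the kernel of $F'$ is spanned by a positive function $k$; see [5]. With $\ell=\langle\cdot,k\rangle$, both $\ell F''[k,k]=\lambda_*\int e^{u_*}k^3$ and $\ell\,\partial_\lambda F=\int e^{u_*}k$ are positive.

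Formula (3) defines $V$ on the whole fold hypersurface near $u_*$, smoothly in $\lambda$. At the turning point, $F$, $a$ and the derivative of $a$ along the hypersurface vanish. Hence $V(u_*)=0$ and $V'(u_*)=-\mathrm{Id}$. By the implicit function theorem, this zero continues to a linearly stable zero $z(\lambda)$. Along it,

$$
\frac{da}{d\lambda}\Big|_{\lambda=\lambda_*}=\frac{\ell\,\partial_\lambda F}{\ell F''[k,k]}>0.
$$

So for $\lambda$ slightly above $\lambda_*$, the two solutions that have disappeared leave a trap behind. Theorems 2.6 and 2.7 apply to it directly in $H_0^1(0,1)$, without discretization.

## 4. Conclusions

Beyond an impasse point, the small tolerance limit of the adaptive Newton method is the sliding flow (3). On a longer time scale, the method escapes from the traps of that flow by jumps along the kernel line, with an explicit law. It can therefore find roots that are inaccessible to the Newton flow, with probabilities that do not vanish as $\tau\to0$.

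For the scalar polynomials of Example 3.1, the limiting probabilities are completely determined. In higher dimensions we have not treated sliding trajectories that leave $S$, or tunnelling from attractors other than traps. Ejections leading to these cases are collected in the state $\dagger$, together with those that violate $\sigma'(p)k\neq0$. When the chain can reach $\dagger$, Theorem 2.8 gives only a lower bound.
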